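# How Simply Can Distance Preserving Rectifier Networks Be Shown to Achieve Linear Separability?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the theorem of An, Boussaid and Bennamoun that two orthogonal bidirectional rectifier layers can make disjoint pattern sets linearly separable while keeping every distance within a factor of two. Each classifier is given by one formula, and orthogonality is obtained by stacking orthogonal matrices. The proof uses no convex geometry in the hidden layers, no linear system and no matrix factorization. It covers all finite pattern sets and, more generally, all pattern sets that a rectifier network of any depth can separate. The new step is a one-layer function, written as the integral of a square, that tests whether several nonnegative numbers are all positive.

## 1. Introduction

A rectifier network applies a linear classifier to the output of its hidden layers. The margin of that classifier is informative about the input space when the hidden layers do not distort distances too much. An et al. (2015, Theorem 11 and equation (42)) showed that small distortion is compatible with universal classification. In their theorem, two orthogonal bidirectional rectified linear transformations (RLTs) make disjoint pattern sets linearly separable and multiply each distance by a factor between 1/2 and 1. One such RLT suffices for convexly separable sets and for pairwise linearly separable sets.

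The theorem is worded for arbitrary disjoint sets, but infinite sets need a hypothesis (Section 5). The original construction starts from a decomposition into finitely many pieces separated by hyperplanes. It then follows convex hulls through the layers, using a result stated for finite sets. For finite sets, this argument can be shortened with the interpolation theorem of Zhang et al. (2017). For general decomposable sets, the only complete route we know in the literature uses the much harder theorem that every continuous piecewise linear function has a network with two hidden layers (Brunck et al., 2026; Zimmermann, 2026).

The proof below uses none of these results. Its contributions are: **1) A One-Layer Positivity Test**, in which an elementary identity replaces both the convex geometry in the hidden layers and the two-hidden-layer representation theorem; **2) Orthogonality by Stacking**, which gives weight matrices that are orthogonal as written; **3) The Exact Scope of the Theorem**, since our hypothesis is also necessary for separation at any depth. A reader interested only in finite sets needs just Theorem 2, Proposition 7 and Lemma 9.

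**Notations.** We write $[m]=\{1,\dots,m\}$, $t^+=\max(0,t)$ and $t^-=(-t)^+$, acting entrywise on vectors. Pattern sets $\mathcal X_1,\dots,\mathcal X_m$ are nonempty subsets of $\mathbb R^n$, with $m\ge2$, and $\hat{\mathcal X}_k=\bigcup_{l\ne k}\mathcal X_l$. A finite sum $c_0+\sum_i c_if_i^+$ with real coefficients is a *one-layer function* if the $f_i$ are affine. It is a *two-layer function* if the $f_i$ are one-layer functions. Every one-layer function $F$ is also a two-layer function, because $F=F^+-(-F)^+$.

Section 2 fixes the data model and Section 3 writes down the classifiers. Section 4 bounds the distortion, Section 5 completes the proof and shows that its scope is exact, and Section 6 compares it with earlier work.

## 2. Decomposition of Pattern Sets

**Definition 1.** *Two sets are **piecewise separable** if they can be named $\mathcal P$ and $\mathcal Q$, in one order or the other, and written as finite unions $\mathcal Q=\bigcup_{i\in[L]}\mathcal Q_i$ and $\mathcal P=\bigcup_{j\in[M]}\mathcal P_j$, so that there are affine functions $f_{ij}$ with*

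$$f_{ij}\le0\ \text{ on }\mathcal Q_i,\qquad f_{ij}>0\ \text{ on }\mathcal P_j. \tag{1}$$

*They are **convexly separable** if one can take $L=1$, and **linearly separable** if one can take $L=M=1$.*

*The sets $\mathcal X_1,\dots,\mathcal X_m$ are piecewise (or linearly) separable if $\mathcal X_k$ and $\hat{\mathcal X}_k$ are so for every $k$. They are **pairwise linearly separable** if, for all $k\ne l$, some affine function is nonpositive on $\mathcal X_k$ and positive on $\mathcal X_l$.*

These are the inequalities from which the constructions of An et al. start: see their (5), (8), (16) and (21). For finite sets they are equivalent to the corresponding conditions on convex hulls.

Disjoint finite sets are always piecewise separable, with single points as pieces. So are disjoint compact sets. Indeed, if two such sets are at distance $\delta>0$, cover each by finitely many closed axis-parallel cubes that meet it and have diameter less than $\delta/2$. Cubes from different covers are disjoint, so a coordinate hyperplane separates them strictly.

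## 3. From Pattern Sets to Explicit Classifiers

### 3.1. From Finite Sets to One Layer

**Theorem 2.** *For disjoint finite sets $\mathcal X_1,\dots,\mathcal X_m$, there are one-layer functions $F_k$ equal to $1$ on $\mathcal X_k$ and to $0$ on $\hat{\mathcal X}_k$.*

**Proof:** Finitely many hyperplanes do not cover $\mathbb R^n$, so some $\mathbf u$ satisfies $\mathbf u^T(\mathbf p-\mathbf q)\neq0$ for all distinct data points $\mathbf p,\mathbf q$. Scale $\mathbf u$ so that these numbers have absolute value at least $1$. The hat function $\tau(t)=(t+1)^+-2t^++(t-1)^+$ equals $1$ at $t=0$ and vanishes for $|t|\ge1$. Take

$$F_k(\mathbf x)=\sum_{\mathbf p\in\mathcal X_k}\tau\big(\mathbf u^T(\mathbf x-\mathbf p)\big). \tag{2}$$

□

### 3.2. From Many Signs to One Sign

For $L\ge1$, $\mathbf a\in\mathbb R^L$ and $S\subseteq[L]$, let $a_S=\sum_{i\in S}a_i$. Define the one-layer function

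$$h(\mathbf a)=-\sum_{S,T\subseteq[L]}(-1)^{|S|+|T|}\,(a_S-a_T)^+. \tag{3}$$

**Lemma 3.** *Let $a_1,\dots,a_L\ge0$. Then $h(\mathbf a)=0$ if some $a_i$ is zero, and $h(\mathbf a)>0$ otherwise.*

**Proof:** We have $-(a_S-a_T)^+=\min(a_S,a_T)-a_S$, and the terms $a_S$ cancel in the sum over $T$. Since $\min(a_S,a_T)=\int_0^\infty\mathbf 1[t<a_S]\,\mathbf 1[t<a_T]\,dt$, it follows that

$$h(\mathbf a)=\int_0^\infty\Big(\sum_{S\subseteq[L]}(-1)^{|S|}\,\mathbf 1[t<a_S]\Big)^2dt. \tag{4}$$

If $a_i=0$, the terms for $S\not\ni i$ and $S\cup\{i\}$ cancel, so the inner sum is zero. If every $a_i$ is positive, then for $0<t<\min_i a_i$ the inner sum is $\sum_{S\ne\emptyset}(-1)^{|S|}=-1$. □

### 3.3. From Piecewise Separability to Two Layers

**Theorem 4.** *If (1) holds, some two-layer function is positive on $\mathcal P$ and zero on $\mathcal Q$. If $L=1$, a one-layer function suffices.*

**Proof:** Put

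$$g_i=\sum_{j\in[M]}f_{ij}^+,\qquad F=h(g_1,\dots,g_L). \tag{5}$$

Each $g_i$ is a nonnegative one-layer function, positive on $\mathcal P$ and zero on $\mathcal Q_i$. By (3), $F$ is a two-layer function. By Lemma 3, it is positive on $\mathcal P$ and zero on $\mathcal Q$. If $L=1$, then $F=g_1$. □

**Corollary 5.** *For pairwise linearly separable sets and each $k$, some one-layer function is positive on $\hat{\mathcal X}_k$ and zero on $\mathcal X_k$.*

**Proof:** Apply Theorem 4 with $L=1$, $\mathcal Q=\mathcal X_k$, and the other classes as the pieces $\mathcal P_j$. □

## 4. Bidirectional RLTs and Their Distortion

**Definition 6** (An et al., 2015). *An **orthogonal bidirectional RLT** is a map*

$$\Phi(\mathbf x)=\begin{bmatrix}(W^T\mathbf x+\mathbf b)^+\\ (W^T\mathbf x+\mathbf b)^-\end{bmatrix},\qquad WW^T=I. \tag{6}$$

The next bound is also due to An et al. It can be checked one coordinate at a time.

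**Proposition 7.** *Every such map satisfies, for all $\mathbf x,\mathbf y\in\mathbb R^n$,*

$$\tfrac1{\sqrt2}\|\mathbf x-\mathbf y\|\le\|\Phi(\mathbf x)-\Phi(\mathbf y)\|\le\|\mathbf x-\mathbf y\|. \tag{7}$$

**Proof:** For reals $s\ge t$, the numbers $\alpha=s^+-t^+$ and $\beta=t^--s^-$ are nonnegative and sum to $s-t$. Hence $\frac12(s-t)^2\le\alpha^2+\beta^2\le(s-t)^2$. Sum over corresponding coordinates of $W^T\mathbf x+\mathbf b$ and $W^T\mathbf y+\mathbf b$, and use $\|W^T(\mathbf x-\mathbf y)\|=\|\mathbf x-\mathbf y\|$. □

## 5. Universal Classification with Distance Preservation

**Theorem 8.**

*1) Two convexly separable sets become linearly separable under a suitable orthogonal bidirectional RLT.*

*2) So do any $m$ pairwise linearly separable sets.*

*3) Any $m$ piecewise separable sets, and in particular any disjoint finite or compact sets, become linearly separable under a suitable cascade of two orthogonal bidirectional RLTs. For finite sets, one also suffices.*

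*All distances in $\mathbb R^n$ are multiplied by factors in $[1/\sqrt2,1]$ under one RLT, and in $[1/2,1]$ under two.*

Section 3 has supplied the classifiers. It remains to read them from orthogonal layers.

**Lemma 9.** *Let $r\in\{1,2\}$. Given finitely many $r$-layer functions, there is a cascade $\Phi$ of $r$ orthogonal bidirectional RLTs such that each given function is an affine function of $\Phi(\mathbf x)$.*

**Proof:** Let $r=1$, and list the nonconstant units $(\mathbf w_i^T\mathbf x+b_i)^+$, $i\in[d]$, of the given functions (add an arbitrary one if there are none). Positive factors pass through the rectifier, so we may assume $\|\mathbf w_i\|=1$. Choose an orthogonal $n\times n$ matrix $U_i$ with first column $\mathbf w_i$, and set

$$W=\tfrac1{\sqrt d}\,[U_1,\dots,U_d],\qquad\text{so that}\qquad WW^T=\tfrac1d\sum_iU_iU_i^T=I. \tag{8}$$

Give every column of the $i$th block the bias $b_i/\sqrt d$. Then each listed unit is $\sqrt d$ times a coordinate of $\Phi(\mathbf x)$, as required.

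For $r=2$, apply this to the inner one-layer functions, making them affine in $\mathbf z=\Phi_1(\mathbf x)$. The given functions are now one-layer functions of $\mathbf z$, so apply it once more. □

**Proof of Theorem 8:** Apply Lemma 9 to the following classifiers. For finite sets, those of Theorem 2 serve for all three statements. In general, use Theorem 4 with $L=1$ for 1), Corollary 5 for 2), and Theorem 4 on each pair $\mathcal X_k,\hat{\mathcal X}_k$ for 3). Each classifier becomes an affine function of $\Phi(\mathbf x)$ that is positive on one set of its pair and zero on the other. Proposition 7, used once or twice, gives the distance bounds. □

**Scope of the Theorem.** The proof is now complete. The next proposition shows that neither the hypothesis nor the depth in statement 3) can be improved.

**Proposition 10.**

*1) There are disjoint convex sets that no continuous map makes linearly separable.*

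*2) If a rectifier network of any finite depth and width makes two sets linearly separable, then they are piecewise separable.*

*3) There are piecewise separable sets that no single rectifier layer makes linearly separable.*

**Proof:** 1) Take $\mathcal P=\{(s,t):t>0\}\cup\{(1,0)\}$ and $\mathcal Q=-\mathcal P$. Each set meets the closure of the other. Hence a continuous function that is nonpositive on one cannot be positive throughout the other.

2) Let the output $F$ of the network and its linear classifier be positive on $\mathcal P$ and nonpositive on $\mathcal Q$. Subdividing at each unit in turn covers $\mathbb R^n$ by finitely many closed polyhedra, on each of which $F$ is affine. Hence $\{F\le0\}$ is a finite union of polyhedra $C_i=\bigcap_s\{\ell_{is}\le0\}$, with finitely many affine functions $\ell_{is}$. Put $\mathcal Q_i=\mathcal Q\cap C_i$, and partition $\mathcal P$ according to which of the $\ell_{is}$ are positive. Each part $\mathcal P_j$ misses $C_i$, so some $\ell_{is}$ is positive on all of $\mathcal P_j$. Take it as $f_{ij}$.

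3) Consider the six rays forming $\{(s,t):|s|\ge1,\ t\in\{0,1,2\}\}$, divided into two classes by the sign of $(-1)^ts$. The rays serve as pieces in (1). For a one-layer function $F$ and large fixed $s$, the difference $F(s,t)-F(-s,t)$ is affine in $t\in[0,2]$. This is because units independent of $s$ cancel, and all other units are affine on the two segments involved. Separation would force this difference to have strictly alternating signs at $t=0,1,2$, which is impossible. □

**Remarks.** 1) Theorem 8, like the original theorem, asserts no bound on width. The unit count in Section 3.3 of An et al. is nevertheless easy to recover. Suppose all $g_i\ge\delta>0$ on $\mathcal P$, which holds for some $\delta$ whenever $\mathcal P$ is compact. Then $\sum_i(\delta-g_i)^+$ is zero on $\mathcal P$ and positive on $\mathcal Q$. It uses $L(M+1)$ units before orthogonalization, as their construction does.

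2) Statements 1) and 2) of Theorem 8 do not depend on which side carries the strict inequality. On all of $\mathbb R^L$, the function (3) vanishes when a coordinate is zero, by the pairing in Lemma 3, and it is $4^L$-Lipschitz in each coordinate. The one-layer function $h(\mathbf a)-4^L\sum_ia_i^-$ is therefore positive exactly when all $a_i>0$. Substituting $a_i=f_{i1}$ handles the case $M=1$ of (1) with one layer.

## 6. Discussion

The theorem has been reduced to an explicit classifier, (2) or (5), the stacked matrix (8), and a scalar inequality.

**Related Work.** The theorem, the decomposition model and the distortion bound are due to An et al. (2015), who trace the splitting into positive and negative parts to Coates & Ng (2011). The functions $g_i$ use their idea of collapsing a piece to the origin, which also appears in Dirksen et al. (2022, Lemma 24). The plan of separating first and adding units afterwards is theirs too. Their proof establishes disjointness of convex hulls after each layer and extracts new separating hyperplanes from it. It then rescales the weights and factors $I-WW^T$. None of these steps is needed here.

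Their second layer also requires the classes to stay apart. For $\mathcal X_1=\{-1,1\}$ and $\mathcal X_2=\mathbb R\setminus\mathcal X_1$, their inequalities (8) hold, but continuity rules out their (14). Formula (5) has no such restriction.

For finite sets, the shortest earlier route we know combines that matrix factorization with Zhang et al. (2017, Theorem 1). They project the data onto a line, interleave biases with the ordered projections and solve a triangular system. Theorem 2 borrows their projection and uses the textbook hat function, so we claim no novelty for it. Together with (8), it removes the ordering, the linear system and the factorization, which is a modest saving. Ghosal et al. (2022) obtain one-layer separation by ordering points by norm, and extend it to bounded sets at positive distance. By Proposition 10, no one-layer construction covers all of Theorem 8.

For the theorem in full, the saving is large. Brunck et al. (2026) and Zimmermann (2026) represent every continuous piecewise linear function with two hidden layers, using homological algebra or polytope identities with induction on dimension. Applied to $\min_ig_i$, their result gives Theorem 4. Classification needs only the sign of this minimum, and (4) provides it in a few lines.

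We have not found Lemma 3 in the literature. Its ingredients, inclusion–exclusion and the Gram representation of the Brownian covariance $\min(s,t)$, are classical. Positivity sets of one-layer functions are studied by Schicho et al. (2025). The use of two layers for logical combinations of half-spaces is familiar from threshold networks (Lippmann, 1987). Equation (8) is the standard fact that a union of orthonormal bases is a tight frame.

**Limitations and Future Directions.** The shorter proof gives wider networks. For $d$ units in dimension $n$, stacking uses $nd$ columns, whereas the completion of An et al. uses $d+n$. Formula (3) has up to $3^L$ distinct units, although Remark 1 reduces this to $L$ when there is a gap. We do not know whether polynomially many units can perform the test of Lemma 3.
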